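\documentclass[11pt,letterpaper]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bs}{\boldsymbol}
\newcommand{\Smin}{\Sigma_{\min}}

\begin{document}
\title{\Large Linear prediction in Gaussian functional autoregressions:\\
When dimension reduction alone is enough}
\author{Claude}
\date{Autonomous unpublished manuscript}
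\maketitle

\begin{abstract}
Regression on $k_T$ sample principal components is known to make the empirical (in-sample) mean square prediction error (MSPE) converge to the minimal population MSPE under two restrictions: a cap on $k_T$ of order $T^\gamma$ with $\gamma<1/2$, and a threshold on the sample eigenvalues. We study when the threshold can be dropped in stationary Gaussian functional autoregressions of order one. If the autoregressive operator lies in some Schatten class, every $k_T\to\infty$ with $k_T=o(T/\log^2T)$ works, whatever the innovation covariance. No weaker bound on the singular values will do. Under any bound that is not $p$-summable for any finite $p$, and for any prescribed $k_T\to\infty$, there is a process whose empirical MSPE tends to zero along a subsequence, although its minimal MSPE is positive. The relative error vanishes uniformly over a Schatten $p$-ball of radius less than one, and over all innovation covariances, if and only if $p\le2$. For $p>2$, two components are enough to overfit.\\[2pt]
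\noindent\textbf{MSC 2020}: 60G25, 62M10, 62H25.\\
\textbf{Keywords}: Linear prediction; functional time series; principal components; Schatten classes.
\end{abstract}

\section{Introduction}
Let $\{Y_t\}$ be a stationary sequence in a Hilbert space satisfying
\begin{equation}\label{model}
Y_t=AX_t+\varepsilon_t,\qquad X_t=Y_{t-1},
\end{equation}
with iid mean-zero Gaussian innovations. The best predictor of $Y_t$ is $AX_t$, and its mean square prediction error (MSPE) is $\Smin=\E\|\varepsilon_t\|^2$. Given $T$ observations, one usually estimates this predictor by regressing $Y_t$ on the first $k_T$ sample principal component scores of $X_t$.

\citet{Seo} calls an estimator an asymptotically optimal linear prediction operator (OLPO) if its empirical MSPE converges in probability to $\Smin$. In a setting much wider than \eqref{model}, that paper obtains this property for the principal component estimator, without requiring $A$ to be Hilbert--Schmidt or identified. The number of components is chosen from the sample eigenvalues $\hat\lambda_j$ by
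\begin{equation}\label{elbow}
k_T=\max\{j:\hat\lambda_j-\hat\lambda_{j+1}\ge\tau_T\}\wedge\upsilon_T^{-1},
\end{equation}
where $\tau_T^{-1}$ and $\upsilon_T^{-1}$ diverge and are $O(T^\gamma)$ for some $\gamma<1/2$. The rule combines a \emph{threshold} $\tau_T$ with a \emph{cap} $\upsilon_T^{-1}$. Sections 4.2--4.3 of that paper stress the slow growth of $k_T$, and a simple case suggests that nothing else should matter. If the errors were independent of all the regressors, $k$ scores would on average absorb at most a fraction $k/T$ of the error variance, however small their eigenvalues.

Is a cap enough in \eqref{model} as well? We show that the answer depends on the singular values of $A$, and we find the two boundaries.
\begin{enumerate}
\item[(i)] If $A$ lies in any Schatten class, the threshold can be removed and the cap raised to $o(T/\log^2T)$, with no condition on the innovation covariance (Theorem \ref{pos}).
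\item[(ii)] Under any weaker bound on the singular values, no divergent cap is enough. However slowly $k_T$ grows, there is a process for which the regression fits the innovations almost perfectly along a subsequence of sample sizes (Theorem \ref{neg}).
\item[(iii)] For uniform optimality over a Schatten ball, the boundary is the Hilbert--Schmidt class (Theorem \ref{unif}).
\end{enumerate}
The failures occur because the discarded components act as a two-sided filter on the retained scores, which lets future innovations into the regression.

The positive results known to us for dependent curves restrict the population or sample eigenvalues, also when $A$ is Hilbert--Schmidt; see \citet{Bosq}, \citet{HK} and the recent minimax analysis of \citet{MR}. For independent observations, see \citet{HW}. The closest negative result is due to \citet{MS}. They show that partialling out autocorrelated controls mixes dates, and that this can make the residual variance inconsistent when the number of regressors is proportional to $T$. In our examples the number of regressors grows arbitrarily slowly, or equals two. We also use two ideas from high-dimensional principal component analysis. A weak factor is distorted by the resolvent of the noise \citep{BGN,Onatski}, and sample scores can reflect the serial dependence of the noise \citep{OW}.

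Section \ref{sec2} decomposes the empirical MSPE, and Section \ref{sec3} states the main results. Section \ref{sec4} explains the mechanism and treats uniformity. Section \ref{sec5} concludes, and the Appendix contains the proofs.

\section{Linear prediction in a functional autoregression}\label{sec2}
\subsection{Preliminaries}
Let $\mathcal H$ be a real, separable, infinite dimensional Hilbert space, and let $x\otimes y$ be the map $u\mapsto\langle x,u\rangle y$. For operators and matrices, $\|\cdot\|$ is the operator norm. A compact operator $B$ with singular values $s_1(B)\ge s_2(B)\ge\cdots$ belongs to the Schatten class $\mathcal S_p$, $1\le p<\infty$, if $\|B\|_{\mathcal S_p}^p=\sum_js_j(B)^p<\infty$. The case $p=2$ is the Hilbert--Schmidt class. We write $\mu_j(\cdot)$ for the $j$th largest eigenvalue of a symmetric matrix. The Gram matrix of $G_1,\dots,G_T\in\mathcal H$ is $(\langle G_r,G_t\rangle)_{r,t\le T}$.

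A bold letter denotes a normalized sample path. For example, $\bs X=T^{-1/2}(X_1,\dots,X_T)$, so that $\|\bs X\|^2=T^{-1}\sum_t\|X_t\|^2$. Matrices of order $T$ act on the time index.

\begin{assumption}\label{as1}
$\{Y_t\}_{t\in\mathbb Z}$ is the stationary solution of \eqref{model}, where $A$ is compact with spectral radius less than one, and the $\varepsilon_t$ are iid mean-zero Gaussian elements of $\mathcal H$ with covariance $C_\varepsilon\ne0$.
\end{assumption}
The covariance of $X_t$ is $C_{XX}=\sum_j\lambda_jv_j\otimes v_j$ with $\lambda_1\ge\lambda_2\ge\cdots\ge0$. It satisfies $C_{XX}=AC_{XX}A^*+C_\varepsilon$, and $\E[X_t\otimes X_{t+h}]=A^hC_{XX}$ for $h\ge0$.

\subsection{The empirical MSPE}
Let $(\hat\lambda_j,\hat v_j)$ be the ordered eigenpairs of $T^{-1}\sum_tX_t\otimes X_t$, and let $\widehat C_{XY}=T^{-1}\sum_tX_t\otimes Y_t$. Define
\begin{gather*}
\widehat A_k=\widehat C_{XY}\sum_{j\le k,\ \hat\lambda_j>0}\hat\lambda_j^{-1}\hat v_j\otimes\hat v_j,\\
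\widehat\Sigma_k=\frac1T\sum_{t=1}^T\|Y_t-\widehat A_kX_t\|^2,\qquad
\widehat D_k=\frac1T\sum_{t=1}^T\|(\widehat A_k-A)X_t\|^2 .
\end{gather*}
Thus $\widehat\Sigma_k$ is the empirical MSPE, and $\widehat D_k$ measures how far the fitted values are from the best predictor. Let $K$ be the Gram matrix of $X_1,\dots,X_T$. Let $P_k$ be the orthogonal projection of $\mathbb R^T$ onto the span of the score vectors $(\langle X_t,\hat v_j\rangle)_{t\le T}$, $j\le k$. The nonzero score vectors are the leading eigenvectors of $K$.

\begin{proposition}\label{prop}
Under Assumption \ref{as1}, put $O_k=\|P_k\bs\varepsilon\|^2$ and $B_k=\|(I-P_k)A\bs X\|^2$. Then
\[
\widehat D_k=O_k+B_k,\qquad
\bigl|\widehat\Sigma_k^{1/2}-(\|\bs\varepsilon\|^2-O_k)^{1/2}\bigr|\le B_k^{1/2}.
\]
Moreover, $B_k\le\|A\|^2\sum_{j>k}\hat\lambda_j$, and $B_k^{1/2}\le\{\|A\|\sqrt{m/k}+s_{m+1}(A)\}\|\bs X\|$ for every $m\ge1$.
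\end{proposition}
The truncation error $B_{k_T}$ therefore vanishes whenever $k_T\to_p\infty$. In that case $\widehat A_{k_T}$ is an asymptotically OLPO exactly when the overfit $O_{k_T}$ tends to zero in probability. Note that $O_k$ is nondecreasing in $k$, and $\widehat\Sigma_k$ is nonincreasing.

\section{Estimation without an eigenvalue threshold}\label{sec3}
We replace \eqref{elbow} by a condition that does not involve eigenvalues.
\begin{assumption}[Cap only]\label{as2}
The possibly data-dependent integer $k_T$ satisfies $k_T\to_p\infty$ and $k_T\le\bar k_T$, where $\bar k_T=o(T/\log^2T)$ is deterministic.
\end{assumption}

\begin{theorem}\label{pos}
Suppose that Assumptions \ref{as1} and \ref{as2} hold and that $A\in\mathcal S_p$ for some $p<\infty$. Then $\widehat\Sigma_{k_T}\to_p\Smin$ and $\widehat D_{k_T}\to_p0$.
\end{theorem}
If $C_{XX}$ has infinite rank, the theorem covers \eqref{elbow} with any $\tau_T\to0$ and any divergent cap of order $o(T/\log^2T)$. It also covers every selection criterion restricted to a range allowed by Assumption \ref{as2}. The next result shows that the condition on the singular values cannot be relaxed.

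\begin{theorem}\label{neg}
Let $1>s_1\ge s_2\ge\cdots$ tend to zero, with $\sum_js_j^p=\infty$ for every $p<\infty$. Let $k_T\to\infty$ be any deterministic sequence. Then there is a process satisfying Assumption \ref{as1}, with $s_j(A)\le s_j$ for all $j$ and $\Smin\ge1$, such that
\[
\widehat\Sigma_{k_T}\to_p0\qquad\text{and}\qquad\widehat D_{k_T}\to_p\Smin
\]
along a deterministic subsequence of sample sizes.
\end{theorem}
For instance, one may take $s_j=0.01/\log(j+1)$ and $k_T\sim\log\log T$. Together the theorems give a characterization. Fix a deterministic $k_T$ as in Assumption \ref{as2} and a sequence $1>s_j\downarrow0$. Then $\widehat A_{k_T}$ is an asymptotically OLPO for every process satisfying Assumption \ref{as1} with $s_j(A)\le s_j$ if and only if $\sum_js_j^p<\infty$ for some finite $p$.

\begin{remark}
The process in Theorem \ref{neg} is correctly specified, has covariance of infinite rank, and has $\sqrt T$-consistent sample covariances \citep[Chapter 4]{Bosq}. It thus meets the conditions that \citet[Theorem 3.1]{Seo} places on the data, and it shows that the threshold in that theorem cannot be traded for a smaller cap. The role of the threshold is visible in the inequality
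\[
O_k\le\hat\lambda_k^{-1}\Bigl\|T^{-1}\sum_tX_t\otimes\varepsilon_t\Bigr\|_{\mathcal S_2}^2=\hat\lambda_k^{-1}O_p(T^{-1}).
\]
The same inequality shows that, for a fixed process with covariance of infinite rank, some slowly diverging $k_T$ works. The counterexample must therefore depend on the sequence $k_T$.
\end{remark}

\section{Discussions and extensions}\label{sec4}
\subsection{How future innovations enter the scores}
We describe the construction informally. Suppose that $X_t$ contains very many small, independent, serially correlated coordinates. Their Gram matrix is close to its mean $\mu I+\theta J_\psi$, where $J_\psi$ is the Toeplitz matrix of a function $\psi$ of frequency. The term $\mu I$ has no effect on eigenvectors. Hence $\psi$ matters even if $\theta/\mu$, and with it the serial correlation, is tiny.

Let $\psi$ be close to the indicator of a frequency band, and let $X_t$ also contain lags $e_{t-1},\dots,e_{t-N}$ of an innovation, with still smaller weights. These lags break the tie among the top eigenvalues of $J_\psi$. The leading scores are then combinations of the lags \emph{after band-pass filtering}. By the Szeg\H{o}--Kolmogorov theorem, a series whose spectrum omits an interval is perfectly predictable from its own past. The regression can thus recover the part of $e_t$ in the band, which may be nearly all of it.

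For a fixed process, the recent past is eventually carried by strong components, which this mechanism does not distort. The construction therefore needs serial correlation at ever longer lags. Now $d$ coordinates with autoregressive coefficients of size $\rho$ produce a correlation of order $\rho^h$ at lag $h$, against sampling noise of order $d^{-1/2}$. Lag $h$ is usable when $d\rho^{2h}$ is large, and a bound on $\|A\|_{\mathcal S_{2h}}$ prevents this. This is why the Schatten classes appear.

\subsection{Uniform optimality and the Hilbert--Schmidt condition}
If the process may change with $T$, lag one is enough and the boundary moves to $p=2$. Fix $a\in(0,1)$. Let $\mathcal P_p$ be the set of processes satisfying Assumption \ref{as1} with $\|A\|_{\mathcal S_p}\le a$ and arbitrary $C_\varepsilon$.

\begin{theorem}\label{unif}
\textup{(i)} If $p\le2$ and $k_T$ is deterministic and satisfies Assumption \ref{as2}, then for every $\delta>0$,
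\[
\sup_{\mathcal P_p}\PP\{|\widehat\Sigma_{k_T}/\Smin-1|>\delta\}\to0 .
\]
\textup{(ii)} If $p>2$, there is $\delta_0>0$, depending only on $a$, such that
\[
\sup_{\mathcal P_p}\PP\{\widehat\Sigma_k\le(1-\delta_0)\Smin\text{ for all }k\ge2\}\to1 .
\]
\end{theorem}
By Proposition \ref{prop}, $B_{k_T}/\Smin$ vanishes uniformly over $\mathcal P_p$ for every finite $p$. The change at $p=2$ is thus caused by overfitting and not by truncation.

\section{Concluding remarks}\label{sec5}
For Gaussian functional autoregressions of order one, we have found the bounds on singular values under which a cap alone makes the principal component estimator asymptotically optimal, both pointwise and uniformly over Schatten balls. The results concern the in-sample criterion of \citet{Seo}. They do not classify individual operators outside the Schatten classes, such as the diagonal operators in Example 2 of that paper. We also leave open whether Gaussianity and the factor $\log^2T$ can be removed.

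\appendix
\section*{Appendix}
\section{Mathematical proofs}
Write $\varepsilon_t=\sum_ie_t^{(i)}b_i$, where the $e_t^{(i)}$ are iid $N(0,1)$ and $\sum_i\|b_i\|^2=\Smin$. Let $\mathcal G$ be the closed linear span in $L^2$ of all the $e_t^{(i)}$. For $f\in\mathcal G$, let $f_t$ be its shift by $t$ periods, and let $\bs f=T^{-1/2}(f_1,\dots,f_T)$. By the ergodic theorem, $\langle\bs f,\bs g\rangle\to_p\langle f,g\rangle=\E fg$. We write $e^{(i)}=e_0^{(i)}$. The letter $c$ denotes constants that do not depend on $T$, and ``w.h.p.'' means with probability tending to one.

\subsection{Useful lemmas}
\begin{lemma}\label{net}
Let $G_1,\dots,G_T$ be centered and jointly Gaussian in $\mathcal H$, with Gram matrix $S$. Suppose that for every unit $\alpha\in\mathbb R^T$ the covariance of $\sum_t\alpha_tG_t$ has operator norm at most $\lambda$ and $\mathcal S_2$-norm at most $\eta$. Then, with an absolute constant $c$,
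\[
\PP\{\|S-\E S\|>cu(T\lambda+\sqrt T\eta)\}\le e^{-uT}\qquad(u\ge1).
\]
If $G'$ is another such sequence, jointly Gaussian with $G$, and $\|B\|\le1$, the same bound holds for the symmetric part of $(\langle G_r,BG_t'\rangle)_{r,t}$.
\end{lemma}
\begin{proof}
By \citet[Lemma 1]{LM}, $|\alpha^\top(S-\E S)\alpha|$ exceeds $2\eta\sqrt x+2\lambda x$ with probability at most $2e^{-x}$. Take $x=4uT$ and a union bound over a $1/4$-net of the sphere with at most $9^T$ points. For the second claim, apply the first to $G\pm BG'$ and subtract.
\end{proof}

\begin{lemma}\label{gram}
Let Assumption \ref{as1} hold with $\sum_{h\ge0}\|A^h\|\le M$ and $\lambda_k>0$. Put $\xi^{(l)}=\lambda_l^{-1/2}\langle X_0,v_l\rangle$, and let $\Xi$ be the $T\times k$ matrix $(\xi_t^{(l)})$. If $k=o(T/\log^2T)$, then $\varrho:=\E\|T^{-1}\Xi^\top\Xi-I\|\to0$, uniformly over such processes.
\end{lemma}
\begin{proof}
The lag-$h$ autocovariance of $\xi^{(l)}$ is $\langle A^hv_l,v_l\rangle$. Each column of $\Xi$ therefore has a covariance matrix of norm at most $2M$, and $\|\E\,\Xi\Xi^\top\|\le2Mk$. Let
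\[
\Omega=\sum_{l\le k}\sup_\omega\Bigl|\sum_{t\le T}e^{\mathrm it\omega}\xi_t^{(l)}\Bigr|^2 .
\]
By Bernstein's inequality for trigonometric polynomials, each supremum is comparable to a maximum over $O(T)$ equally spaced frequencies. Each inner sum is Gaussian with variance at most $2MT$, so $\E\Omega\le ckT\log T$.

Let $\Xi'$ be an independent copy of $\Xi$. Jensen's inequality and the rotation to $(\Xi\pm\Xi')/\sqrt2$ give $T\varrho\le2\E\|Z\|$, where $Z=\Xi^\top\Xi'$. A centered Gaussian $k\times k$ matrix $Z$ satisfies $\E\|Z\|\le\{2v\log(2k)\}^{1/2}$, where $v=\max\{\|\E ZZ^\top\|,\|\E Z^\top Z\|\}$ \citep[Theorem 4.1.1]{Tropp}. We use this conditionally on $\Xi$. The first norm is at most $2Mk\|\Xi\|^2$. The second is at most $\Omega$, because for a unit vector $u$ the series $\Xi'u$ has a spectral measure of total mass one. Since $\E\|\Xi\|^2\le T(1+\varrho)$, we obtain $\varrho^2\le c(k/T)\log(2k)(1+\varrho+\log T)$, and hence $\varrho\to0$.
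\end{proof}

\begin{lemma}\label{edge}
Let $W=J+W_0$, where $W_0=\sum_j\kappa_j(g_jg_j^\top-I)$ and the $g_j$ are iid $N(0,I_T)$. Assume $\kappa_1\ge\kappa_2\ge\cdots\ge0$, $T\kappa_1\le1$ and $T\sum_j\kappa_j^2\le1$. Let $J$ be a deterministic symmetric Toeplitz matrix whose entries are bounded by one and vanish unless $0<|r-t|<q$. Here $q$ is fixed, while $J$ and the $\kappa_j$ may depend on $T$.
\begin{enumerate}
\item[(i)] $\|W\|\le c$ w.h.p., and $\limsup_T\E\|W\|^n\le c^n$ for each $n$.
\item[(ii)] $\E W^n$ is a polynomial in $J$ of degree at most $n$. For every deterministic matrix $D$, $\Var\tr(DW^n)\le c_n\|D\|_{\mathcal S_2}^2$.
\item[(iii)] Every subsequence has a further subsequence along which the empirical spectral distribution of $W$ converges in probability to a nonrandom compactly supported law $\nu$, and one of the following holds:
\begin{enumerate}
\item[(a)] $\nu$ has no atom at the right endpoint of its support;
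\item[(b)] $\nu$ is the unit mass at zero, $\|J\|\to0$, $T\sum_j\kappa_j^2\to0$ and $\mu_T(W)\ge-o_p(1)$.
\end{enumerate}
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from Lemma \ref{net}. For (ii), expand $\E W^n$ by Wick's formula. Each pairing gives a scalar multiple of a power of $J$, the scalar involving traces of powers of $J$. Next, the gradient of $\tr(DW^n)$ in $g_j$ is $2\kappa_jD'g_j$, for a matrix $D'$ with $\|D'\|\le n\|W\|^{n-1}\|D\|_{\mathcal S_2}$. The variable $\sum_j\kappa_j^2\|g_j\|^2$ is bounded in $L^2$. The Gaussian Poincar\'e inequality and (i) give the variance bound.

For (iii), choose a subsequence along which the entries of $J$ converge, $T\sum_j\kappa_j^2\to\varsigma$, and $T^{-1}\E\tr W_0^n\to m_n$ for every $n$. By (i), the $m_n$ are the moments of a compactly supported law $\nu_0$. Resampling the $t$th coordinates of all the $g_j$ changes $W_0$ by a matrix of rank at most two. By interlacing and the bounded differences inequality, the spectral distribution of $W_0$ therefore converges to $\nu_0$ in probability. By Szeg\H{o}'s limit theorem, that of $J$ converges to the law $\nu_J$ of the limiting symbol at a uniformly distributed frequency. Since the law of $W_0$ is invariant under orthogonal conjugation, the spectral distribution of $W$ converges to the free convolution $\nu=\nu_J\boxplus\nu_0$ \citep{PV,CS}. There are three cases.

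First, suppose that the limiting symbol is not zero. It is then a nonconstant trigonometric polynomial, so $\nu_J$ has no atoms. A free convolution can have an atom only if both factors have one \citep[Theorem 7.4]{BV}. Thus (a) holds.

Second, suppose that the symbol is zero and $\varsigma>0$, so that $\nu=\nu_0$. Wick's formula expresses $\E\tr W_0^{n+2}$ as a sum of nonnegative terms, indexed by pairings in which no factor is paired with itself. For $0\le i\le n$, keep the pairings that match the first factor $(W_0)_{rt}$ with a factor $(W_0)_{tr}$ in position $i+2$, and match the two remaining strings internally. They contribute $(\sum_j\kappa_j^2)\,\E\tr W_0^i\;\E\tr W_0^{n-i}$. Hence
\[
m_n\ge0,\qquad m_{n+2}\ge\varsigma\sum_{i=0}^nm_im_{n-i}.
\]
Let $R>0$ be the largest modulus of a point in the support of $\nu$. Because the odd moments are nonnegative, $R$ is the right endpoint. Using $m_{2i}\ge\nu\{R\}R^{2i}$, we get $R^{2n+2}\ge\varsigma(n+1)\nu\{R\}^2R^{2n}$ for all $n$. So $\nu\{R\}=0$, and (a) holds.

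Third, suppose that the symbol is zero and $\varsigma=0$. Then $m_2=0$. Both $\sum_{j\le T}\kappa_j$ and $T\kappa_T$ are at most $(T\sum_j\kappa_j^2)^{1/2}\to0$. The terms $j\le T$ of $W_0$ thus add up to at least $-o(1)I$, and the remaining terms have norm $o_p(1)$ by Lemma \ref{net}. This gives (b).
\end{proof}

The last two lemmas serve the counterexamples. For a real even trigonometric polynomial $\psi=\sum_h\psi_he^{\mathrm ih\omega}$, put $J_\psi=(\psi_{r-t})_{r,t\le T}$, and put $\psi f=\sum_h\psi_hf_h$ for $f\in\mathcal G$.

\begin{lemma}\label{noise}
Let $\psi$ have degree $m\ge1$, and let $\rho\in(0,1)$ and $d\in\mathbb N$. There is a stationary Gaussian vector autoregression of order one and dimension at most $m(m+1)d$ with the following properties. Its coefficient matrix is $\rho$ times a direct sum of nilpotent shifts. Its Gram matrix $S$ satisfies, for some real $\mu$,
\[
\E\|S-\mu I-J_\psi\|^2\le c_\psi T^2\rho^{-2m}/d .
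\]
If $m=1$, the coefficient matrix has rank $d$.
\end{lemma}
\begin{proof}
For a standard Gaussian white noise $g$ and $1\le h\le m$, consider
\[
(g_{t-1},\ \rho g_{t-2},\ \dots,\ \rho^{h-1}g_{t-h},\ \rho^hg_{t-h-1}\pm g_{t-1})\in\mathbb R^{h+1},
\]
with the sign of $\psi_h$. This is an autoregression whose coefficient matrix is $\rho$ times the shift. The expected inner product of its values at distinct dates is $\pm\rho^h$ at lag $h$ and zero at all other lags. For each $h$, take $d$ independent copies, multiplied by $(|\psi_h|\rho^{-h}/d)^{1/2}$. Then $\E S$ agrees with $J_\psi$ off the diagonal, and each entry of $S$ has variance at most $c_\psi\rho^{-2m}/d$.
\end{proof}

\begin{lemma}\label{leak}
Fix $\psi\le1$, $\beta>0$, finite families $\mathcal U,\mathcal V$ in $\mathcal G$, and $y\in\mathcal G$ orthogonal to $\mathcal V$. Suppose that
\[
\Bigl\|\psi y+\sum_{x\in\mathcal U}\langle x,y\rangle x-(1+\beta)y\Bigr\|\le\beta\delta .
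\]
Then $\|(I-P_k)\bs y\|\le\delta+o_p(1)$ whenever $k\ge|\mathcal U|+|\mathcal V|$ and
\begin{equation}\label{form}
K=T\sum_{w\in\mathcal V}\bs w\bs w^\top+\theta\Bigl(\mu I+J_\psi+\sum_{x\in\mathcal U}\bs x\bs x^\top+Z\Bigr),\qquad\theta>0,\quad\|Z\|\le1/T .
\end{equation}
The $o_p(1)$ term does not depend on $k$, $\theta$, $\mu$ or $Z$.
\end{lemma}
\begin{proof}
The matrix $H=K/\theta-\mu I$ differs from $J_\psi+Z$ by a matrix of rank at most $|\mathcal U|+|\mathcal V|$. Also $J_\psi\le I$. For $T>|\mathcal U|+|\mathcal V|$, Weyl's inequality gives $H\le1+1/T$ on the invariant subspace $\ran(I-P_k)$.

Let $\tilde{\bs y}$ be the residual of $\bs y$ after projection on $\spn\{\bs w:w\in\mathcal V\}$. As $y\perp\mathcal V$, we have $\|\bs y-\tilde{\bs y}\|\to_p0$. For large $T$,
\[
(\beta-1/T)\|(I-P_k)\tilde{\bs y}\|\le\|(H-1-\beta)\tilde{\bs y}\|
\le\Bigl\|\Bigl(J_\psi+\sum_{x}\bs x\bs x^\top-1-\beta\Bigr)\tilde{\bs y}\Bigr\|+\|\bs y\|/T .
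\]
The vector $J_\psi\bs y$ differs from the path of $\psi y$ in a bounded number of entries, each by $O_p(T^{-1/2})$. The right side is therefore at most $\beta\delta+o_p(1)$.
\end{proof}

\subsection{Proofs of the theoretical results}
\begin{proof}[Proof of Proposition \ref{prop}]
The fitted path is $P_k\bs Y$. The identity for $\widehat D_k$ follows from $P_k\bs Y-A\bs X=P_k\bs\varepsilon-(I-P_k)A\bs X$. The bound on $\widehat\Sigma_k$ is the triangle inequality for $(I-P_k)\bs Y$. Finally, $B_k=\|A\Gamma^{1/2}\|_{\mathcal S_2}^2$ with $\Gamma=\sum_{j>k}\hat\lambda_j\hat v_j\otimes\hat v_j$. This gives the first bound on $B_k$. For the second, split $A$ into its best rank-$m$ approximation and the remainder, and use $\|\Gamma\|\le\|\bs X\|^2/k$ and $\tr\Gamma\le\|\bs X\|^2$.
\end{proof}

\begin{proof}[Proofs of Theorems \ref{pos} and \ref{unif}(i)]
Choose the $b_i$ orthogonal, so that $O_k=\sum_i\|b_i\|^2\|P_k\bs e^{(i)}\|^2$. By monotonicity we may take $k=\bar k_T$, which diverges. For Theorem \ref{pos}, it suffices to prove
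\begin{equation}\label{goal}
\|P_k\bs e\|\to_p0
\end{equation}
for each fixed $e=e^{(i)}$. Indeed, $\|P_k\bs e\|^2\le\|\bs e\|^2$ is uniformly integrable, so $\E O_k\to0$ by dominated convergence, and Proposition \ref{prop} applies.

For Theorem \ref{unif}(i), it suffices to prove \eqref{goal} when the process in $\mathcal P_2$ and the index $i$ vary with $T$; we relabel so that $i=1$. This gives $\sup\E O_k/\Smin\to0$. The other terms in Proposition \ref{prop} are controlled uniformly by $\E\|\bs X\|^2\le\Smin/(1-a^2)$, $s_m(A)\le a/\sqrt m$ and $\Var\|\bs\varepsilon\|^2\le2\Smin^2/T$. We call this the \emph{uniform case}. Steps 1 and 2 cover both cases.

It is enough to find, within any subsequence, a further subsequence along which \eqref{goal} holds. Let $Q$ be the projection onto the span of the $\bs\xi^{(l)}$ with $l\le k$ and $\lambda_l>0$. By Lemma \ref{gram}, w.h.p.,
\begin{equation}\label{Q}
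\|Qu\|^2\le2\sum_l\langle\bs\xi^{(l)},u\rangle^2\qquad\text{for all }u\in\mathbb R^T .
\end{equation}
If $\lambda_k=0$, then $P_k=Q$, and \eqref{goal} follows from $\E\langle\bs\xi^{(l)},\bs e\rangle^2=1/T$. We may thus assume $\lambda:=\lambda_k>0$.

\medskip\noindent\emph{Step 1: decomposition of $K$.}
Let $\Pi_0$ project onto $\spn\{v_l\}_{l\le k}$. Let $\Pi_2$ project onto the orthogonal complement of the vectors $v_l$, $Av_l$, $b_l$ ($l\le k$) and the first $k$ left singular vectors of $A$. Put $\Pi_1=I-\Pi_0-\Pi_2$, which has rank at most $3k$. Then $K=K_0+K_1+K_2$, where $K_j$ is the Gram matrix of $\Pi_jX_t$. Let $q=\lceil p/2\rceil$, and set
\[
\eta=\|C_{XX}(I-\Pi_0)\|_{\mathcal S_2},\qquad
\gamma_h=\tr(\Pi_2A^hC_{XX}\Pi_2),\qquad
\Delta=T\lambda+\sqrt T\eta+\sum_{0<h<q}|\gamma_h| .
\]
The lag-$h$ autocovariance of $U_t=(I-\Pi_0)X_t$ has operator norm at most $\|A^h\|\lambda$ and $\mathcal S_2$-norm at most $\|A^h\|\eta$. Since $\sum_h\|A^h\|<\infty$, Lemma \ref{net} applies to $U_t$, $\Pi_1X_t$ and $\Pi_2X_t$ with parameters $c\lambda$ and $c\eta$. Also $\|\E K_1\|\le ck\lambda$. Hence $\|K_1\|\le c\Delta$ w.h.p.

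By the choice of $\Pi_2$,
\[
\Pi_2X_t=N_t+\Pi_2AU_{t-1},\qquad N_t=\Pi_2\varepsilon_{t-1},\qquad\|\Pi_2A\|\le s_{k+1}(A)\to0 .
\]
The $N_t$ are iid and do not involve the series $e^{(1)},\dots,e^{(k)}$. Their covariance is at most $\Pi_2C_{XX}\Pi_2$, so Lemma \ref{net} applies to them too. Let $G$ be their Gram matrix. Then $K_2-G$ is the symmetric part of $(\langle\Pi_2X_r+N_r,\Pi_2AU_{t-1}\rangle)_{r,t}$. By Lemma \ref{net}, it is within $o_p(\Delta)$ of its mean.

The matrix $\E K_2$ is Toeplitz with entries $\gamma_{|r-t|}$. By H\"older's inequality, $\|A^q\|_{\mathcal S_2}\le\|A\|_{\mathcal S_p}^q$. Therefore
\[
\sum_{h\ge q}|\gamma_h|\le\eta\sum_{h\ge q}\|A^h\|_{\mathcal S_2}\le c\eta=o(\Delta).
\]
Let $J$ have entries $\gamma_{|r-t|}/\Delta$ for $0<|r-t|<q$ and zero otherwise. We have shown that, in operator norm,
\begin{equation}\label{H}
H:=\frac{K-\gamma_0I}{\Delta}=\frac{K_0}{\Delta}+\frac{K_1}{\Delta}+W+o_p(1),\qquad W=J+\frac{G-\E G}{\Delta}.
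\end{equation}
Here $W$ is as in Lemma \ref{edge}, the $\kappa_j$ being the eigenvalues of $\Pi_2C_\varepsilon\Pi_2/\Delta$. In particular, $H'=H-K_0/\Delta$ has norm at most $c$ w.h.p. In the uniform case, $q=1$ and $J=0$.

\medskip\noindent\emph{Step 2: location of the retained eigenvalues.}
Pass to a subsequence as in Lemma \ref{edge}(iii). We claim that there is a number $\zeta^*$ with
\begin{equation}\label{star}
\nu([\zeta^*,\infty))=0\qquad\text{and}\qquad\mu_k(H)\ge\zeta^*-o_p(1).
\end{equation}
In case (a), let $\zeta^*$ be the right endpoint of the support of $\nu$. Since $K_0,K_1\ge0$ and $k=o(T)$, we have $\mu_k(H)\ge\mu_k(W)-o_p(1)\ge\zeta^*-o_p(1)$.

In case (b), use $\Pi_2C_{XX}\Pi_2=\Pi_2C_\varepsilon\Pi_2+\Pi_2AC_{XX}(I-\Pi_0)A^*\Pi_2$ and the bound on the rank of $\Pi_1$ to get
\[
\eta\le2\sqrt{3k}\,\lambda+\|\Pi_2C_\varepsilon\Pi_2\|_{\mathcal S_2}+s_{k+1}(A)^2\eta .
\]
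Thus $\sqrt T\eta=o(\Delta)$. As $\|J\|\to0$, it follows that $T\lambda/\Delta\to1$. By Lemma \ref{gram} and Weyl's inequality, $\mu_k(H)\ge\mu_k(K_0)/\Delta+\mu_T(W)-o_p(1)\ge1-o_p(1)$. So \eqref{star} holds with $\zeta^*=1$.

\medskip\noindent\emph{Step 3: a limiting Hilbert space.}
In Steps 3 and 4 the process is fixed. Fix $n\ge0$ and $f=e_j^{(i)}$. For large $T$, the series $e^{(i)}$ is independent of $W$. We claim that for every $x\in\mathcal G$,
\begin{equation}\label{bil}
\E\langle\bs x,W^n\bs f\rangle=\langle x,\pi_T\rangle,\qquad
\Var\langle\bs x,W^n\bs f\rangle\le c_n\|x\|^2/T,
\end{equation}
where
\[
\pi_T=\sum_{|h|\le qn}\Bigl(T^{-1}\sum_r(\E W^n)_{r,r+h}\Bigr)e_{j+h}^{(i)} .
\]
To see this, write $x=x'+\sum_h\alpha_he_h^{(i)}$ with $x'$ independent of the series $e^{(i)}$, and condition on all the other series. The inner product is then a linear form plus a quadratic form in $e^{(i)}$. Its conditional variance is at most $T^{-1}\|W\|^{2n}(\|\bs x'\|^2+2\|x\|^2)$. Its conditional mean is $T^{-1}\sum_{r,t}\alpha_{j+t-r}(W^n)_{rt}$, and $\sum_{r,t}\alpha_{j+t-r}^2\le T\|x\|^2$. Lemma \ref{edge}(i)--(ii) now gives \eqref{bil}.

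The $\pi_T$ are bounded and lie in a fixed finite dimensional space. By a diagonal argument, we may assume that they converge for all $n$, $i$ and $j$. Consider finite formal sums $y=\sum_n\mathsf W^nf^{[n]}$, where each $f^{[n]}$ is a finite combination of the $e_j^{(i)}$. Associate with $y$ the vector $\bs y=\sum_nW^n\bs f^{[n]}$. By \eqref{bil}, inner products of these vectors converge in probability to constants. Use the limits as a semi-inner product, factor out null vectors, and complete. We obtain a Hilbert space $\mathcal E$ that contains $\mathcal G$ isometrically, and on which $\mathsf W$ is bounded and self-adjoint. The limit of $\pi_T$ is the orthogonal projection of $\mathsf W^nf$ on $\mathcal G$.

By \eqref{bil}, each $e_j^{(i)}$ has spectral measure $\nu$ under $\mathsf W$. These vectors generate $\mathcal E$ under $\mathsf W$. By \eqref{star}, the spectral projection of $\mathsf W$ on $[\zeta^*,\infty)$ is therefore zero, and
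\begin{equation}\label{strict}
\langle y,\mathsf Wy\rangle<\zeta^*\|y\|^2\qquad\text{for all }y\in\mathcal E\setminus\{0\}.
\end{equation}

Let $\mathcal X\subset\mathcal G$ be the closed span of all the $\xi^{(l)}$, and let $\mathsf P$ be the projection of $\mathcal E$ onto $\mathcal X$. Consider the family consisting of $\xi^{(1)},\dots,\xi^{(k)}$ and the variables $\lambda^{-1/2}\langle X_0,u\rangle$, with $u$ in an orthonormal basis of $\ran\Pi_1$. It lies in $\mathcal X$, has at most $4k=o(T)$ members, and has covariance matrix at most $I$. Summing \eqref{bil} over its members $x$ gives $\sum_x\langle\bs x,\bs y\rangle^2\le\|\mathsf Py\|^2+o_p(1)$ for each finite sum $y$. Combine this with \eqref{Q} and $\|K_1\bs y\|^2\le\|K_1\|\,\bs y^\top K_1\bs y$. Since $T\lambda\le\Delta$, we obtain
\begin{equation}\label{small}
\|Q\bs y\|+\|K_1\bs y\|/\Delta\le c\|\mathsf Py\|+o_p(1).
\end{equation}

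\medskip\noindent\emph{Step 4: proof of \eqref{goal}.}
Fix $\zeta<\zeta^*$. Let $R=(H-\zeta)^{-1}P_k$, with the inverse taken on $\ran P_k$. By \eqref{star}, w.h.p.\ $R$ is well defined and $\|R\|\le2/(\zeta^*-\zeta)$. Because $K_0(I-Q)=0$, we have $P_k(I-Q)\bs y=R(H'-\zeta)(I-Q)\bs y$. Equations \eqref{H} and \eqref{small} give
\begin{equation}\label{res}
\|P_k\bs y\|\le\|R(W-\zeta)\bs y\|+c_\zeta\|\mathsf Py\|+o_p(1).
\end{equation}

Next, $\|R\bs\xi^{(l)}\|\to_p0$ for each fixed $l$. Indeed, $K_0=T\sum_{j\le k}\lambda_j\bs\xi^{(j)}\bs\xi^{(j)\top}$. By Lemma \ref{gram}, w.h.p.\ there is a vector $u$ with $K_0u/\Delta=\bs\xi^{(l)}$ and $\|u\|\le2\Delta/(T\lambda_l)$. This bound tends to zero, since the process is fixed and $\lambda_k\to0$. Finally, $R\bs\xi^{(l)}=P_ku-R(H'-\zeta)u$.

For a finite sum $y$, let $\mathsf N(y)$ be the infimum of the numbers $b$ with $\PP\{\|P_k\bs y\|>b\}\to0$. This is a seminorm with $\mathsf N(y)\le\|y\|$, so it extends continuously to $\mathcal E$. By \eqref{res} and the preceding paragraph,
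\[
\mathsf N(y)\le\frac{2}{\zeta^*-\zeta}\dist\bigl((\mathsf W-\zeta)y,\mathcal X\bigr)+c_\zeta\|\mathsf Py\| .
\]
By continuity this holds for all $y\in\mathcal E$. If $\mathsf W_\perp$ denotes the compression of $\mathsf W$ to $\mathcal X^\perp$, then
\begin{equation}\label{semi}
\mathsf N(y)\le\frac{2\|(\mathsf W_\perp-\zeta)y\|}{\zeta^*-\zeta}\qquad(y\in\mathcal X^\perp,\ \zeta<\zeta^*).
\end{equation}

The innovation $e$ is independent of $X_0$, so $e\in\mathcal X^\perp$. Fix $\delta>0$, and cover the part of the spectrum of $\mathsf W_\perp$ in $(-\infty,\zeta^*-\delta]$ by $n$ disjoint subintervals of length at most $c/n$. Apply \eqref{semi} to the spectral component of $e$ in each interval, with $\zeta$ in that interval. The components are orthogonal, so their norms add up to at most $\sqrt n$. Hence
\[
\mathsf N(e)\le\frac{c}{\delta\sqrt n}+\|1_{(\zeta^*-\delta,\infty)}(\mathsf W_\perp)e\| .
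\]
Let $n\to\infty$ and then $\delta\to0$. By \eqref{strict}, $1_{[\zeta^*,\infty)}(\mathsf W_\perp)=0$. So $\mathsf N(e)=0$, which is \eqref{goal}.

\medskip\noindent\emph{Step 5: the uniform case.}
Formula \eqref{bil} still holds for $f=e$, with constants that do not depend on the process. Since $J=0$, $\E W^n$ is a multiple of $I$. Thus $\pi_T$ is a multiple of $e$, and it is orthogonal to every linear functional of $X_0$. Consequently, for $\bs y=\phi(W)\bs e$ with $\phi$ a polynomial, \eqref{small} and \eqref{res} hold without the terms in $\mathsf Py$. Also $\|\bs y\|^2\to_p\int\phi^2d\nu$. We therefore obtain \eqref{semi} on the space $L^2(\nu)$, with $\mathsf W_\perp$ multiplication by the variable and $e$ the constant function one. The last paragraph of Step 4 applies, because $\nu([\zeta^*,\infty))=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{neg}]
We identify $\mathcal H$ with $\ell^2$ and add finitely many coordinates at each stage, starting from the single coordinate $e_{t-1}^{(1)}$. Before stage $n$, the existing coordinates form an autoregression with a nilpotent coefficient matrix, driven by finitely many series $e^{(1)},\dots,e^{(i_n)}$. Let $\mathcal V\subset\mathcal G$ be the family of these coordinates at date zero. For some $L$, they involve only the $e_{-h}^{(i)}$ with $1\le h<L$.

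\medskip\noindent\emph{Step 1: the filter.}
We work in the real Hilbert space of $L^2$ functions on the unit circle with real Fourier coefficients, under normalized arc length. Let $E$ be a closed proper arc, symmetric under conjugation. By Runge's theorem, $1/z$ is a uniform limit of polynomials on $E$, and by symmetry these can be taken real. We can thus choose $E$, and then $N$, so that the constant function $1$ is within $1/(2n)$ of $V=\spn\{1_Ez^h:1\le h\le N\}$.

Put $j_n=|\mathcal V|+i_nNL$, $\rho_1=s_{j_n}>0$ and $F=\sum_{h=1}^N\rho_1^{2hL}z^h\otimes z^h$. The operator $1_EF1_E$ has range $V$. So $V$ has an orthonormal basis $y^{(1)},\dots,y^{(N)}$ of its eigenvectors, with eigenvalues $\beta_l>0$. For $\epsilon>0$, the vectors $\tilde y^{(l)}=y^{(l)}+\epsilon(1-1_E)Fy^{(l)}$ satisfy
\[
(1_E+\epsilon F)\tilde y^{(l)}=(1+\epsilon\beta_l)\tilde y^{(l)}+O(\epsilon^2).
\]
The Fej\'er means of $1_E$ take values in $[0,1]$ and converge to $1_E$ almost everywhere. With $\delta=1/(8nN)$, we can therefore choose $\epsilon$, and then a nonconstant Fej\'er mean $\phi$, such that for all $l$,
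\begin{equation}\label{quasi}
\|\tilde y^{(l)}-y^{(l)}\|\le\delta,\qquad
\|(\phi+\epsilon F-1-\epsilon\beta_l)\tilde y^{(l)}\|\le\delta\epsilon\beta_l .
\end{equation}
Let $\psi(\omega)=\phi(L\omega)$, and let $m$ be its degree.

\medskip\noindent\emph{Step 2: the sample size.}
Let $\mathcal U=\{\epsilon^{1/2}\rho_1^he_{-h}^{(i)}:i\le i_n,\ 1\le h\le NL\}$. For each $i\le i_n$, embed the function space of Step 1 in $\mathcal G$ by $z^h\mapsto e_{-hL}^{(i)}$, $h\in\mathbb Z$. The image is orthogonal to $\mathcal V$. On it, the filter $\psi$ acts as $\phi$, and $\sum_{x\in\mathcal U}x\otimes x$ acts as $\epsilon F$. By \eqref{quasi}, Lemma \ref{leak} applies to each $\tilde y^{(l)}$, with $\beta=\epsilon\beta_l$. Whenever \eqref{form} holds and $k\ge j_n$, we obtain
\[
\|(I-P_k)\bs e^{(i)}\|\le\frac1{2n}+2N\delta+o_p(1)=\frac3{4n}+o_p(1).
\]
Choose $T_n>T_{n-1}$ so large that $k_{T_n}\ge j_n$ and that, with probability at least $1-1/n$, these $o_p(1)$ terms are at most $1/(4n)$ for all $i\le i_n$.

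\medskip\noindent\emph{Step 3: the new coordinates.}
Add the coordinates $(\theta_n/T_n)^{1/2}x_t$, $x\in\mathcal U$, where $\theta_n>0$ is chosen below. They form an autoregression whose coefficient matrix is $\rho_1$ times a direct sum of shifts. After them, add $\theta_n^{1/2}$ times the process of Lemma \ref{noise}, driven by new noise series, with $d=\lceil\rho^{-2m-1}\rceil$. For all small $\rho$, we have $\|S-\mu I-J_\psi\|\le1/(2T_n)$ at sample size $T_n$, with probability at least $1-1/n$.

Among these values of $\rho$, choose one such that $s_j\ge\rho$ for all $j\le j_n+m(m+1)d$. This is possible. Otherwise $\#\{j:s_j\ge\rho\}=O(\rho^{-2m-1})$ as $\rho\to0$, which would give $\sum_js_j^{2m+2}<\infty$.

Finally, take $\theta_n$ so small that the total variance of the new coordinates is at most
\[
2^{-n}\min\Bigl\{1,\ \min_{l<n}\frac{\theta_l}{2lT_l^2}\Bigr\}.
\]
This completes stage $n$.

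\medskip\noindent\emph{Step 4: conclusion.}
The variances are summable, so the coordinates define a process in $\ell^2$. It satisfies \eqref{model} with iid Gaussian innovations and $\Smin\ge1$. The operator $A$ is a direct sum of weighted shifts, and $A^*A$ is diagonal with $j$th entry at most $s_j^2$. Hence $s_j(A)\le s_j$, and Assumption \ref{as1} holds.

At sample size $T_n$, the Gram matrix of all coordinates added after stage $n$ has expected trace at most $\theta_n/(2nT_n)$. Its norm is thus at most $\theta_n/(2T_n)$ with probability at least $1-1/n$. So, with probability at least $1-3/n$, \eqref{form} holds and $\|(I-P_{k_{T_n}})\bs e^{(i)}\|\le1/n$ for all $i\le i_n$. Since $i_n\to\infty$ and $\sum_i\|b_i\|^2<\infty$, it follows that $\|(I-P_{k_{T_n}})\bs\varepsilon\|\to_p0$. Proposition \ref{prop} gives both claims.
\end{proof}

\begin{proof}[Proof of Theorem \ref{unif}(ii)]
Write $e_t=e_t^{(1)}$. Let $\alpha=a/3$, $w=\sum_{h\ge1}\alpha^{h-1}e_{-h}$ and $\psi(\omega)=\cos\omega$. The filter $\Lambda=(5/4-\psi)^{-1}$ is positive definite and has coefficients $\frac432^{-|h|}$. Choose $b$ so that $e_{-1}-bw$ is orthogonal to $\Lambda w$. This element is not zero, because $\alpha\ne0$. Let $x$ be its positive multiple with $\langle x,\Lambda x\rangle=1$, and put $y=\Lambda x$. Then
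\[
y\perp w,\qquad\psi y+\langle x,y\rangle x=\tfrac54y .
\]
Since $y\perp w$ and $\langle x,y\rangle=1$, we have $\langle e_{-1},y\rangle>0$. Since $x$ involves only lags $h\ge1$, the form of the coefficients of $\Lambda$ gives $\langle e_0,y\rangle=\frac12\langle e_{-1},y\rangle>0$. Define $\delta_0$ by $2\delta_0=\langle e_0,y\rangle^2/\|y\|^2$.

For each $T$, let $X_t$ consist of $w_t$, $(\theta/T)^{1/2}x_t$, and $\theta^{1/2}$ times an independent process from Lemma \ref{noise} with $m=1$ and $\rho=\alpha d^{-1/p}$. Because $p>2$, we have $\rho^2d\to\infty$ as $d\to\infty$. We can therefore choose $d$ so that \eqref{form} holds, with $\mathcal U=\{x\}$ and $\mathcal V=\{w\}$, with probability at least $1-1/T$.

Both $w_{t+1}$ and $x_{t+1}$ are linear combinations of $w_t$ and $e_t$. The first two coordinates thus form an autoregression whose coefficient matrix has rank one and norm $\alpha+O(\theta^{1/2})$. The remaining block has $\mathcal S_p$-norm $\rho d^{1/p}=\alpha$. Choose $\theta$ so small that $\|A\|_{\mathcal S_p}\le a$ and that the coordinates after the first have total variance at most $1/T$.

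This process lies in $\mathcal P_p$ and has $1\le\Smin\le1+1/T$. Also $B_2\le\sum_{j>2}\hat\lambda_j\to_p0$. Lemma \ref{leak}, with $\beta=1/4$ and $\delta=0$, gives $\|(I-P_2)\bs y\|\to_p0$. Hence
\[
O_2\ge\|P_2\bs e\|^2\ge\frac{\langle\bs e,P_2\bs y\rangle^2}{\|\bs y\|^2}\to_p2\delta_0 .
\]
By Proposition \ref{prop}, $\sup_{k\ge2}\widehat\Sigma_k=\widehat\Sigma_2\le1-2\delta_0+o_p(1)$.
\end{proof}

\end{document}
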